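\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{conjecture}[theorem]{Conjecture}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\sN}{\mathcal{N}}
\newcommand{\sS}{\mathcal{S}}
\newcommand{\sX}{\mathcal{X}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\iid}{\mathsf{iid}}
\newcommand{\trunc}{\mathrm{trunc}}
\newcommand{\PCA}{\mathsf{PCA}}
\newcommand{\GOE}{\mathsf{GOE}}
\newcommand{\Wishart}{\mathsf{Wishart}}

\title{A Short Proof of the Hardness of Certifying Bounds\\
on Constrained PCA Problems}
\author{Claude}
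\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $W$ be an $n\times n$ matrix from the Gaussian orthogonal ensemble.
Bandeira, Kunisky, and Wein showed that, under a low-degree conjecture for
the spiked Wishart model, no polynomial-time algorithm certifies an
asymptotically better bound than $\lambda_{\max}(W)$ on the maximum of
$x^\top Wx$ over the hypercube, or over any set that typically contains a
normalized vector of i.i.d.\ centered subgaussian entries. We give a short
proof of this theorem in its full generality.

We keep the two steps of their argument and simplify both. In the reduction
from the Wishart model, two applications of the Cauchy--Schwarz inequality
replace the spectral theory of sample covariance matrices. In the low-degree
calculation, the contribution of each degree is a product of two moments of
sums of i.i.d.\ variables, and one elementary inequality bounds both factors.
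The calculation also extends their low-degree bound from degree
$o(n/\log n)$ to degree linear in $n$.
\end{abstract}

\section{Introduction}

To \emph{certify} a bound on a random optimization problem is to compute a
number that is at least the optimum on every instance, and is small on a
typical instance. This can be much harder than finding a good solution. A
central example is the Sherrington--Kirkpatrick (SK) problem,
\begin{equation}\label{eq:sk}
\max_{x\in\{\pm1/\sqrt n\}^n}x^\top Wx,\qquad W\sim\GOE(n).
\end{equation}
Its value converges to a constant near $1.526$, given by the Parisi formula
\cite{Tal06}, while the largest eigenvalue of $W$ certifies only the bound
$2$. Bandeira, Kunisky, and Wein \cite{BKW19} proved that, under a conjecture
about low-degree polynomials, efficient algorithms cannot close any part of
this gap.

\paragraph{Our contributions.}
We give a simpler proof of their theorem. The formal statement, which covers
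the same constraint sets under the same conjecture, is
Corollary~\ref{cor:main}.

\begin{theorem}[Informal; \cite{BKW19}]
Assume the low-degree conjecture for the spiked Wishart model, and let
$\varepsilon>0$. Then the bound $2-\varepsilon$ on \eqref{eq:sk} cannot be
certified in polynomial time.
\end{theorem}

Two unconditional theorems lie behind this statement. One reduces detection
in the negatively spiked Wishart model to certification. The other shows that
low-degree polynomials fail at that detection problem. We prove both from
scratch. Beyond basic probability, we use only the orthogonality of the
Hermite polynomials and the textbook facts about the GOE in
Proposition~\ref{prop:goe}.

\paragraph{Related work.}
The two-step strategy is that of \cite{BKW19}, and so is the way of planting
a vector by rotating the eigenvectors of a GOE matrix. Their analysis of the
planting uses the theorem of Baik and Silverstein \cite{BS06} to control the
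smallest nonzero eigenvalue of a spiked sample covariance matrix. The later
version of the reduction in \cite{BKW20} does the same.

The low-degree analysis in \cite{BKW19} differentiates the likelihood ratio,
using Hermite polynomials of positive and negative variance. It arrives at a
truncated power series in the overlap of two spikes, and then treats small
and large overlaps separately. Later papers streamlined parts of this, and we
borrow from them.
\begin{itemize}
\item Kunisky, Wein, and Bandeira \cite[Theorem~2.6]{KWB19} computed the
low-degree norm for any signal in additive Gaussian noise. For a positive
spike, our Lemma~\ref{lem:product} is a case of their formula, and we use the
same computation with two independent copies of the signal.
\item Bandeira, Banks, Kunisky, Moore, and Wein \cite[Appendix~A]{BBKMW20}
showed that the means of Hermite polynomials under $\sN(0,I+X)$ are the
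formal moments of $\sN(0,X)$, even if $X$ is not positive semidefinite. Our
identity \eqref{eq:coeff} is a form of the rank-one case.
\item Ding, Kunisky, Wein, and Bandeira \cite{DKWB20} took the power series
of \cite{BKW19}, simplified its coefficients, and bounded it term by term for
the sparse Rademacher prior, following L\"offler, Wein, and Bandeira
\cite{LWB20}. We also work term by term, and we use the observation in
\cite{DKWB20} that truncating the prior lowers the even moments of the
overlap.
\end{itemize}

Further evidence that SK certification is hard comes from the sum-of-squares
lower bound of \cite{GJJPR20}. On the other hand, general forms of the
low-degree conjecture have been refuted; see \cite{BHJK25} and the account in
\cite{CL26}. Those counterexamples use distributions other than the spiked
Wishart model. As in \cite{BKW19}, the conjecture for that model is a
hypothesis of the main theorem.

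\paragraph{Overview of techniques.}
The proof rests on three short lemmas. Each replaces one of the long or deep
steps in the earlier arguments.

First, the reduction needs the spike $x$ to be almost orthogonal to the span
of the samples. Earlier proofs show that $x$ is almost orthogonal to the
samples themselves. They must then show that the samples are a
well-conditioned basis of their span, which is where \cite{BS06} enters. We
work with the span directly. It is a uniformly random subspace that has been
flattened in the direction of $x$, and the effect of flattening on angles is
elementary (Lemma~\ref{lem:angle}). No eigenvalue of the sample covariance
matrix appears.

Second, a positively spiked data matrix is noise plus $\sqrt\beta\,gx^\top$,
where $g$ is a Gaussian vector. This makes no sense for $\beta<0$, but
comparing two moment-generating functions shows that the resulting formula
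for the low-degree norm remains valid (Lemma~\ref{lem:product}). We never
compute the likelihood ratio, and we need no Hermite recursions or
generalized Hermite polynomials.

Third, we do not integrate out $g$. The combinatorial coefficients of the
earlier power series then appear as moments of an overlap $\la g,g'\ra$,
which is an object of the same kind as the overlap $\la x,x'\ra$ of two
spikes. The inequality $t^k/k!\le\cosh t$ bounds both, sharply enough to
reach the spectral threshold for every subgaussian prior
(Lemma~\ref{lem:moment}). This removes the coefficient estimates, the
division into small and large overlaps, and the integration of tail bounds.

\section{Background}

The definitions below agree with those of \cite{BKW19}. Limits are taken as
$n\to\infty$ with all other parameters fixed, and \emph{with high
probability} means with probability $1-o(1)$. As in \cite{BKW19}, algorithms
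may sample Gaussians and do linear algebra, including computing eigenvalues,
exactly.

\subsection{Probability Theory}

A centered random variable $\pi$ is \emph{subgaussian} if, for some
$\sigma>0$, we have $\EE e^{t\pi}\le e^{\sigma^2t^2/2}$ for all real $t$. We
use the same letter for $\pi$ and its law. We write $P_U$ for the orthogonal
projection onto a subspace $U$.

A matrix $W\sim\GOE(n)$ is symmetric, and its entries on and above the
diagonal are independent centered Gaussians, of variance $2/n$ on the
diagonal and $1/n$ off it.

\begin{proposition}[see \cite{AGZ10}]\label{prop:goe}
The law $\GOE(n)$ is invariant under conjugation by orthogonal matrices. The
extreme eigenvalues tend to $\pm2$ in probability. For each $t<2$, the
fraction of eigenvalues above $t$ tends in probability to a positive number,
the mass of $(t,2]$ under the semicircle law.
\end{proposition}

The Gram--Schmidt process commutes with orthogonal maps. It therefore turns
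$n$ independent $\sN(0,I_n)$ vectors into the columns of a Haar-distributed
orthogonal matrix $O$. Let $U$ be the span of the first $N$ of these vectors,
and let $x$ be independent of them. Given $x$, the vector $O^\top x$ is
uniform on the sphere of radius $\|x\|$, so
\begin{equation}\label{eq:haar}
\|P_Ux\|^2\ \overset{d}{=}\ \|x\|^2\,
\frac{w_1^2+\dots+w_N^2}{w_1^2+\dots+w_n^2},
\qquad w\sim\sN(0,I_n)\text{ independent of }x.
\end{equation}

\subsection{Constrained PCA}

A \emph{constraint set} $\sS$ is a sequence of sets $\sS_n\subseteq\RR^n$.
The problem $\PCA(\sS)$ is to maximize $x^\top Wx$ over $x\in\sS_n$, for
$W\sim\GOE(n)$.

\begin{definition}
A randomized algorithm $f$ \emph{certifies} the value $B$ on $\PCA(\sS)$ if
it has two properties. For every symmetric $W$, almost surely
$f(W)\ge x^\top Wx$ for all $x\in\sS_n$. For $W\sim\GOE(n)$, with high
probability $f(W)\le B+o(1)$.
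\end{definition}

\subsection{Spiked Wishart Models}

A \emph{normalized spike prior} $\sX$ is a sequence of laws $\sX_n$ on
$\RR^n$ under which $\|x\|\to1$ in probability.

\begin{definition}
Fix $\gamma>0$, $\beta>-1$, and a normalized spike prior $\sX$, and put
$N=\lceil n/\gamma\rceil$. The model $\Wishart(\gamma,\beta,\sX)$ consists of
two laws for samples $y_1,\dots,y_N\in\RR^n$. Under the null law $\QQ_n$, the
samples are i.i.d.\ $\sN(0,I_n)$. Under the planted law $\PP_n$, a spike
$x\sim\sX_n$ is drawn first. Given $x$, the samples are i.i.d.\
$\sN(0,I_n+\beta xx^\top)$, unless $\beta\|x\|^2<-1$, in which case they are
i.i.d.\ $\sN(0,I_n)$. A test achieves \emph{strong detection} if it names the
correct law with high probability under both.
\end{definition}

A prior is \emph{$\beta$-good} if $\beta\|x\|^2>-1$ almost surely. For $\pi$
with mean $0$ and variance $1$, the prior $\iid(\pi/\sqrt n)$ has independent
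coordinates distributed as $\pi/\sqrt n$. The prior $\trunc_\beta(\sX)$ draws
$x\sim\sX_n$ and replaces it by $0$ unless $\beta\|x\|^2>-1$ and
$\|x\|^2\le2$. This prior is bounded and $\beta$-good, and the replacement
occurs with probability $o(1)$.

\subsection{The Low-Degree Likelihood Ratio}

The low-degree method \cite{HS17,Hop18} measures the difficulty of detection
by the norm of the part of $L_n=d\PP_n/d\QQ_n$ of degree at most $D$. This is
\begin{equation}\label{eq:norm}
\|L_n^{\le D}\|^2
=\max_{p\ne0,\ \deg p\le D}\frac{(\EE_{\PP_n}p)^2}{\EE_{\QQ_n}p^2}
=\sum_j(\EE_{\PP_n}p_j)^2,
\end{equation}
where $(p_j)$ is any $L^2(\QQ_n)$-orthonormal basis of the polynomials of
degree at most $D$. If some such polynomial is not $\PP_n$-integrable, we
regard the norm as infinite.

\section{Main Results}

\subsection{Spiked Wishart Models}

The only complexity assumption is the following.

\begin{conjecture}[{\cite[Conjecture~3.1]{BKW19}}]\label{conj}
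Suppose that a model $\Wishart(\gamma,\beta,\sX)$ satisfies
$\|L_n^{\le D}\|=O(1)$ for some $D=(\log n)^{1+\Omega(1)}$. Then no
randomized polynomial-time test achieves strong detection in it.
\end{conjecture}

\begin{theorem}\label{thm:lowdeg}
Fix $\gamma>0$ and $\beta>-1$, and let $\pi$ have mean $0$ and variance $1$.
\begin{enumerate}
\item If $\beta^2<\gamma$, $\pi$ is subgaussian, and
$\sX=\trunc_\beta(\iid(\pi/\sqrt n))$, then there is $c>0$ such that
$\|L_n^{\le D}\|=O(1)$ for $D\le cn$.
\item If $\beta^2\ge\gamma$ and $\sX=\iid(\pi/\sqrt n)$ is $\beta$-good, then
$\|L_n^{\le D}\|\to\infty$ whenever $D\to\infty$.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:wishart}. The theorem contains
\cite[Theorem~3.2]{BKW19}, where Part~1 requires $D=o(n/\log n)$, and Part~2
requires $\beta^2>\gamma$ and symmetric $\pi$. Part~2 shows that the
threshold is sharp and is not needed for the hardness results.

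\begin{corollary}\label{cor:wishart}
Assume Conjecture~\ref{conj}. Let $\pi$ be subgaussian with mean $0$ and
variance $1$, and let $\beta>-1$ and $\beta^2<\gamma$. Then no randomized
polynomial-time test achieves strong detection in
$\Wishart(\gamma,\beta,\sX)$, whether $\sX$ is $\iid(\pi/\sqrt n)$ or its
truncation.
\end{corollary}

\begin{proof}
For the truncated prior, apply Part~1 with $D=\lceil\log^2n\rceil$. The
planted laws for the two priors are at total variation distance $o(1)$, so
the same tests succeed for both.
\end{proof}

\subsection{Constrained PCA}

The next theorem is proved in Section~\ref{sec:reduction}.

\begin{theorem}[{\cite[Theorem~3.8]{BKW19}}]\label{thm:reduction}
Let $\sS$ be a constraint set, and let $\sX$ be a normalized spike prior
under which $x\in\sS_n$ with high probability. If the value $2-\varepsilon$
can be certified on $\PCA(\sS)$ in randomized polynomial time for some
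$\varepsilon>0$, then for some $\gamma>1$ and $\beta\in(-1,0)$ a randomized
polynomial-time test achieves strong detection in
$\Wishart(\gamma,\beta,\sX)$.
\end{theorem}

\begin{corollary}[{Main theorem; \cite[Corollary~3.9]{BKW19}}]
\label{cor:main}
Assume Conjecture~\ref{conj}. Let $\pi$ be subgaussian with mean $0$ and
variance $1$, and suppose that $x\sim\iid(\pi/\sqrt n)$ lies in $\sS_n$ with
high probability. Then for no $\varepsilon>0$ can the value $2-\varepsilon$
be certified on $\PCA(\sS)$ in randomized polynomial time. In particular,
this holds for the SK problem.
\end{corollary}

\begin{proof}
Given a certifier, Theorem~\ref{thm:reduction} with $\sX=\iid(\pi/\sqrt n)$
yields a test at parameters with $\beta^2<1<\gamma$. This contradicts
Corollary~\ref{cor:wishart}. For the SK problem, take $\pi$ uniform on
$\{\pm1\}$.
\end{proof}

\section{Proof of the Reduction}\label{sec:reduction}

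We first bound the projection of the spike onto the span of the samples.

\begin{lemma}\label{lem:angle}
Let $\gamma>1$ and $\beta\in(-1,0)$, and let
$V=\mathrm{span}(y_1,\dots,y_N)$. Under $\PP_n$, with high probability,
\[
\|P_Vx\|^2\le\frac{1+\beta}{1-1/\gamma}+o(1).
\]
\end{lemma}

\begin{proof}
With high probability $\beta\|x\|^2>-1$. On this event write $y_i=Az_i$,
where $A=(I_n+\beta xx^\top)^{1/2}$ and the $z_i$ are i.i.d.\ $\sN(0,I_n)$,
independent of $x$. Then $V=AU$, where $U=\mathrm{span}(z_1,\dots,z_N)$. For
a unit vector $u\in U$, the Cauchy--Schwarz inequality gives
\[
\la x,Au\ra^2\le\|Ax\|^2=\|x\|^2+\beta\|x\|^4,
\qquad
\|Au\|^2=1+\beta\la x,u\ra^2\ge1-\|P_Ux\|^2.
\]
By \eqref{eq:haar} and the law of large numbers,
$\|P_Ux\|^2\to1/\gamma<1$ in probability. So, with high probability,
\[
\|P_Vx\|^2=\max_{u\in U,\ \|u\|=1}\frac{\la x,Au\ra^2}{\|Au\|^2}
\le\frac{\|x\|^2+\beta\|x\|^4}{1-\|P_Ux\|^2}
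=\frac{1+\beta}{1-1/\gamma}+o(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
Let $f$ be the certifier. We may assume $\varepsilon<1$. Choose $\gamma>1$ so
that $1-1/\gamma$ is less than the semicircle mass of $(2-\varepsilon/8,2]$.
Then define $\beta\in(-1,0)$ by $1+\beta=(1-1/\gamma)\varepsilon/32$. Take
$n$ large enough that $N<n$.

The test appends $n-N$ fresh $\sN(0,I_n)$ vectors to $y_1,\dots,y_N$ and runs
Gram--Schmidt. Almost surely this gives an orthogonal matrix $O$ whose first
$N$ columns span $V$. The test then draws an independent $W'\sim\GOE(n)$,
with eigenvalues $\lambda_1\le\dots\le\lambda_n$, and forms
\[
W=O\Lambda O^\top,\qquad\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_n).
\]
It answers ``planted'' exactly when $f(W)>2-\varepsilon/2$.

Under $\QQ_n$, the matrix $O$ is Haar-distributed. Write
$W'=R\Lambda R^\top$ with $R$ orthogonal. Then $W$ is the conjugate of $W'$
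by $OR^\top$, which is Haar-distributed given $W'$ and hence independent of
$W'$. Thus $W\sim\GOE(n)$, and the test answers ``null'' with high
probability.

Under $\PP_n$, Proposition~\ref{prop:goe} and the choice of $\gamma$ give
$\lambda_{N+1}\ge2-\varepsilon/8$ and $\lambda_1\ge-2-o(1)$ with high
probability. Also with high probability, $x\in\sS_n$ and, by
Lemma~\ref{lem:angle}, $\|P_Vx\|^2\le\varepsilon/32+o(1)$. Hence, with high
probability,
\[
f(W)\ge x^\top Wx
\ge\lambda_{N+1}\big(\|x\|^2-\|P_Vx\|^2\big)+\lambda_1\|P_Vx\|^2
\ge2-\frac\varepsilon8-4\cdot\frac{\varepsilon}{32}-o(1)
>2-\frac\varepsilon2,
\]
and the test answers ``planted.''
\end{proof}

\section{Proofs for Spiked Wishart Models}\label{sec:wishart}

\subsection{Preliminaries}

Let $Y$ be the $N\times n$ matrix with rows $y_i^\top$. We give matrices the
entrywise inner product and its norm. For an $N\times n$ array $\alpha$ of
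nonnegative integers, put $|\alpha|=\sum\alpha_{ij}$,
$\alpha!=\prod\alpha_{ij}!$, and $Y^\alpha=\prod Y_{ij}^{\alpha_{ij}}$. The
Hermite polynomials are
\[
H_\alpha(Y)=\partial_T^\alpha\,e^{\la T,Y\ra-\|T\|^2/2}\,\Big|_{T=0}.
\]
The polynomials $H_\alpha/\sqrt{\alpha!}$ with $|\alpha|\le D$ are an
$L^2(\QQ_n)$-orthonormal basis of the polynomials of degree at most $D$
\cite[Section~11.2]{OD14}.

\subsection{Norm of the Low-Degree Projection}

\begin{lemma}\label{lem:product}
Let $\sX$ be $\beta$-good, with finite moments up to order $D$. Let
$x,x'\sim\sX_n$ and $g,g'\sim\sN(0,I_N)$ be independent. Then
\begin{equation}\label{eq:product}
\|L_n^{\le D}\|^2=\sum_{\substack{0\le k\le D\\k\text{ even}}}
\frac{\beta^k}{k!}\;\EE\big[\la g,g'\ra^k\big]\;\EE\big[\la x,x'\ra^k\big].
\end{equation}
\end{lemma}

\begin{proof}
Let $Y\sim\PP_n$ have spike $x$, and put $Z=gx^\top$. Given $x$, the
variables $\la T,Y\ra$ and $\la T,Z\ra$ are centered Gaussians, with
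variances $\|T\|^2+\beta\|Tx\|^2$ and $\|Tx\|^2$. Therefore
\[
\EE\big[e^{\la T,Y\ra-\|T\|^2/2}\bigm|x\big]=e^{\beta\|Tx\|^2/2},
\qquad
\EE\big[e^{\la T,Z\ra}\bigm|x\big]=e^{\|Tx\|^2/2}.
\]
As power series in $T$, both right-hand sides have only terms of even degree.
In even degree $k$, the first is $\beta^{k/2}$ times the second. Apply
$\partial_T^\alpha$ at $T=0$, which may be done under the expectations since
$Y$ and $Z$ are Gaussian given $x$. Averaging over $x$, we get for
$|\alpha|=k\le D$ that
\begin{equation}\label{eq:coeff}
\EE_{\PP_n}H_\alpha=
\begin{cases}
\beta^{k/2}\,\EE Z^\alpha&\text{if $k$ is even,}\\
0&\text{if $k$ is odd.}
\end{cases}
\end{equation}
Let $Z'=g'x'^\top$, an independent copy of $Z$. By the multinomial theorem,
the contribution of an even degree $k$ to \eqref{eq:norm} is
\[
\sum_{|\alpha|=k}\frac{(\EE_{\PP_n}H_\alpha)^2}{\alpha!}
=\beta^k\,\EE\sum_{|\alpha|=k}\frac{Z^\alpha(Z')^\alpha}{\alpha!}
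=\frac{\beta^k}{k!}\,\EE\big[\la Z,Z'\ra^k\big].
\]
Finally, $\la Z,Z'\ra=\la g,g'\ra\la x,x'\ra$, and these two factors are
independent.
\end{proof}

\subsection{Asymptotics as $n\to\infty$}

One estimate handles both expectations in \eqref{eq:product}. It starts from
the local bound on a moment-generating function that is also used in
\cite[Appendix~B.1]{BKW19}, and converts it to a moment bound in the standard
way.

\begin{lemma}\label{lem:moment}
Let $\pi$ be subgaussian with mean $0$ and variance $1$, and let $\kappa>1$.
There is $c_\pi>0$, depending only on $\pi$ and $\kappa$, with the following
property. If $a,a'\in\RR^m$ are independent with i.i.d.\ entries of law
$\pi$, then
\[
\EE\big[\la a,a'\ra^k\big]\le k!\left(\frac{e^\kappa m}{k}\right)^{k/2}
\qquad\text{for all even $k$ with }2\le k\le c_\pi m.
\]
\end{lemma}

\begin{proof}
Let $M(s)=\EE e^{sa_1a_1'}$. This is finite for $|s|<\sigma^{-2}$: with an
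independent $w\sim\sN(0,1)$,
\[
M(s)\le\EE e^{\sigma^2s^2a_1^2/2}=\EE e^{\sigma swa_1}
\le\EE e^{\sigma^4s^2w^2/2}<\infty.
\]
Since $a_1a_1'$ has mean $0$ and variance $1$, it follows that
$M(s)=1+s^2/2+o(s^2)$ as $s\to0$. So there is $c_\pi>0$ such that
$M(s)\le e^{\kappa s^2/2}$ whenever $s^2\le c_\pi$. Take $s=\sqrt{k/m}$. As
$t^k/k!\le\cosh t$ for all real $t$,
\[
\frac{s^k}{k!}\,\EE\big[\la a,a'\ra^k\big]
\le\EE\cosh\big(s\la a,a'\ra\big)
=\frac{M(s)^m+M(-s)^m}{2}\le e^{\kappa k/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lowdeg} (Part 1)]
Since $\beta^2<\gamma$, we can fix $\kappa>1$ and $r\in(0,e)$ such that
$e^\kappa|\beta|\sqrt{N/n}\le r$ for all large $n$. Let $a,a'\in\RR^n$ be the
vectors with i.i.d.\ entries of law $\pi$ from which $x,x'$ are made. Then
$\la x,x'\ra$ is either $\la a,a'\ra/n$ or $0$, so
$\EE[\la x,x'\ra^k]\le n^{-k}\,\EE[\la a,a'\ra^k]$ for even $k$.

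Apply Lemma~\ref{lem:moment} to $g,g'$ with $m=N$, and to $a,a'$ with $m=n$.
Both applications are valid for even $k$ with $2\le k\le cn$, where
$c=\min(c_{\sN(0,1)}/\gamma,\,c_\pi)$. For such $k$ and large $n$, the term
of degree $k$ in \eqref{eq:product} is at most
\[
\frac{\beta^k}{k!}\cdot k!\left(\frac{e^\kappa N}{k}\right)^{k/2}
\cdot k!\left(\frac{e^\kappa}{kn}\right)^{k/2}
=\frac{k!}{k^k}\left(e^\kappa|\beta|\sqrt{N/n}\right)^k
\le\frac{k!\,r^k}{k^k}.
\]
Thus $\|L_n^{\le D}\|^2\le1+\sum_{k\ge1}k!\,r^k/k^k$ for $D\le cn$. This
series does not depend on $n$, and it converges because the ratio of
consecutive terms tends to $r/e<1$.
\end{proof}

The proof of Corollary~\ref{cor:main} is now complete. The same formula gives
the converse.

\begin{proof}[Proof of Theorem~\ref{thm:lowdeg} (Part 2)]
The norm is nondecreasing in $D$, and the harmonic series diverges. So it is
enough to show, for each fixed $\ell$, that
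$\liminf_n\|L_n^{\le2\ell}\|^2\ge\sum_{d=1}^\ell1/(2d)$.

If $\EE\pi^{2\ell}=\infty$, then $\pi$ is unbounded. As $\beta\ne0$ and $\sX$
is $\beta$-good, this forces $\beta>0$. The entry $Y_{11}$ has conditional
variance $1+\beta x_1^2$, so $\EE_{\PP_n}Y_{11}^{2\ell}=\infty$ and the norm
is infinite.

Otherwise Lemma~\ref{lem:product} applies. By the central limit theorem,
$\la g,g'\ra/\sqrt N$ and $\sqrt n\,\la x,x'\ra$ both converge in law to
$\sN(0,1)$. By Fatou's lemma, the moment of order $2d$ of each has limit
inferior at least $(2d-1)!!$. Hence
\[
\liminf_{n\to\infty}\|L_n^{\le2\ell}\|^2
\ge\sum_{d=1}^{\ell}\left(\frac{\beta^2}{\gamma}\right)^d
\frac{((2d-1)!!)^2}{(2d)!}
\ge\sum_{d=1}^{\ell}\frac{(2d-1)!!}{(2d)!!}
\ge\sum_{d=1}^{\ell}\frac1{2d}.\qedhere
\]
\end{proof}

\end{document}
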